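# Forward time slack for routes with multiple time windows and a duration limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each customer has one time window, Savelsbergh's forward time slack tests a local search move against a route duration limit in constant time. With multiple time windows, the known exact tests have worst-case bounds that are at least linear per move. We show that this cost can be avoided when travel times are constant and the limit is known in advance. For a route with $M$ windows, $O(M\log M)$ preprocessing allows any insertion to be tested in $O(\log M)$ time per window of the new customer. The logarithm is necessary for algebraic computation trees. For routes with $n$ vertices, a bounded number of windows per vertex and a separate limit per route, we test the whole Or-opt neighborhood in $O(n^2\log n)$ time and the whole 2-opt\* neighborhood in $O(n^2)$ time. Under the same assumptions, every fixed $r$-opt neighborhood is tested in polynomially sublinear time per move. In contrast, computing the durations of all insertions of one customer is 3SUM-hard, already with two windows per customer.

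*Keywords:* Multiple time windows; Route duration constraints; Local search; Move evaluation; Orienteering

## 1. Introduction

A sales representative may choose when to start the working day, but may not work longer than a given number of hours. Each customer receives visits only during a few time slots. Tricoire, Romauch, Doerner and Hartl [17] model this situation as the multi-period orienteering problem with multiple time windows (MuPOPTW). Their heuristics repeatedly ask whether a route can be scheduled within its duration limit. They answer from scratch, in $O(n^2)$ time for $n$ customers with two windows each. They also remark that Savelsbergh's method for single windows [15] does not appear to extend to their setting.

Most routes examined by such a heuristic differ very little from the current one. We therefore ask whether the check can reuse the current route well enough to run in sublinear time. The apparent obstacle is that a route with two windows per customer can have linearly many non-dominated schedules. Any one of them may be the only one with room for a new customer.

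Our answer uses a feature of the MuPOPTW: duration is a *constraint*, and its value is not part of the objective. A known limit ties the return time to the departure time. All schedules before and after an insertion point can then be matched in advance, whichever customer is inserted later. We obtain three groups of results.

- We give an exact insertion test with near-linear preprocessing and logarithmic query time. With a bounded number of windows per vertex, it yields near-linear best insertion and near-quadratic Or-opt. A variant tests all 2-opt\* moves in quadratic time against separate route limits.
- Again with a bounded number of windows, we test moves with any fixed number of cuts in polynomially sublinear amortized time.
- We show that the logarithm is necessary in the algebraic computation tree model. We also reduce 3SUM to computing insertion durations, and 4-clique detection to testing swaps within a route.

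Several authors have improved on the check of [17]. Belhaiza et al. [4] propose a backward time slack algorithm. The work closest to ours is that of Hoogeboom et al. [12] and of Larsen and Pacino [14]. Both store lists of non-dominated forward and backward schedules at each position, and combine two lists to evaluate a move. Schaap et al. [16] also select windows by dynamic programming. Such lists can have linear length. For time-dependent travel times, Visser and Spliet [19] and Blauth et al. [7] evaluate a move with a few compositions of piecewise linear functions, each taking time linear in the number of breakpoints.

Faster tests are known in other settings. If duration is ignored, earliest and latest service times suffice [14]. Convex time penalties allow logarithmic evaluation [13], but multiple windows are not convex. Vidal et al. [18] survey these timing problems. We know of no earlier sublinear worst-case bound for multiple windows with a duration limit and a free departure time. Table 1 shows what is gained over a linear-time test.

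**Table 1.** Total time to test all moves, including preprocessing. Routes have at most $n$ vertices, a bounded number of windows per vertex and separate duration limits. The notation $\tilde O$ hides logarithmic factors.

| Neighborhood | Moves | With linear time per move | This paper |
|---|---|---|---|
| Insertion of one customer | $O(n)$ | $O(n^2)$ | $O(n\log n)$ |
| Or-opt | $O(n^2)$ | $O(n^3)$ | $O(n^2\log n)$ |
| 2-opt\* | $O(n^2)$ | $O(n^3)$ | $O(n^2)$ |
| Cross-exchange, all lengths | $O(n^4)$ | $O(n^5)$ | $O(n^4)$ |
| 2-opt, swap within a route | $O(n^2)$ | $O(n^3)$ | $\tilde O(n^{5/2})$ |
| 3-opt | $O(n^3)$ | $O(n^4)$ | $\tilde O(n^{11/3})$ |

Section 2 formulates the problem. Section 3 presents the insertion test, Section 4 treats moves with several cuts, and Section 5 gives the lower bounds. The data structures are described and analyzed in Appendix A.

## 2. Problem formulation

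Each vertex $v$ has a non-empty set $W(v)$ of admissible service start times, given as a sorted list of disjoint, closed, bounded intervals. Let $\tau(u,v)$ be the service time at $u$ plus the travel time from $u$ to $v$. It does not depend on the time of day. Our algorithms need neither symmetry nor the triangle inequality. They only add, subtract and compare times, at unit cost.

A *schedule* of a sequence $(v_1,\dots,v_n)$ is a vector with

$$t_i\in W(v_i),\qquad t_{i+1}\ge t_i+\tau(v_i,v_{i+1}).$$

A route is a sequence whose first and last vertices are depots. Given a limit $D$, it is *feasible* if some schedule has $t_n-t_1\le D$. We write $M\ge n$ for its total number of windows.

The MuPOPTW also limits the working time over the whole horizon. For a move that changes one route, this is covered by taking $D$ to be the smaller of the daily limit and the time left by the other routes. For moves that change two routes, we treat only a separate limit for each.

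For a sequence $\sigma$ we define two nondecreasing functions:

- $F_\sigma(x)$ is the earliest last service time over all schedules whose first service time is at least $x$. It is $+\infty$ if there is no such schedule.
- $G_\sigma(y)$ is the latest first service time over all schedules whose last service time is at most $y$. It is $-\infty$ if there is no such schedule.

The value $F_\sigma(x)$ is attained by serving each vertex in turn as early as possible. For real $x$ and $y$,

$$F_\sigma(x)\le y\iff x\le G_\sigma(y),\tag{1}$$

since both sides say that some schedule starts no earlier than $x$ and ends no later than $y$.

Finally, let $c_i=\sum_{j<i}\tau(v_j,v_{j+1})$. We call $t_i-c_i$ the *normalized time* at $v_i$. Along a schedule it never decreases, and it increases exactly when the vehicle waits.

## 3. Insertion feasibility check

### 3.1. The slack profile

Consider a prefix $P=(v_1,\dots,v_p)$ and a suffix $Q=(v_q,\dots,v_n)$ with $p<q$.

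**Definition 3.1** (*slack profile*). The slack profile of $P$ and $Q$ is

$$S(t)=G_Q(t+D)-F_P(t).$$

It is the largest time available between $v_p$ and $v_q$ when the working day must lie in $[t,t+D]$.

We wish to place customers $u_1,\dots,u_k$ between $P$ and $Q$. Choose one window $[a_j,b_j]$ for each $u_j$. The windows used in $P$ and $Q$ remain free. Let $\gamma_j$ be the time from $v_p$ to $u_j$ along the new route without waiting, and let $\delta$ be the corresponding time from $v_p$ to $v_q$. Call the choice *consistent* if $a_i-\gamma_i\le b_j-\gamma_j$ for all $i<j$. Put

$$\beta=\min_j\,(b_j-\gamma_j),\qquad \alpha=\delta+\max_j\,(a_j-\gamma_j),$$

$$t^-=F_Q(\alpha)-D,\qquad t^+=G_P(\beta).$$

For $k=0$, take $\beta=\max W(v_p)$ and $\alpha=\min W(v_q)$.

**Lemma 3.2.** *The new route is feasible with the chosen windows if and only if the choice is consistent and $S(t)\ge\delta$ for some real $t$ with $t^-\le t\le t^+$.*

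**Proof.** Suppose service starts at time $x$ at $v_p$ and at time $y$ at $v_q$. The earliest possible start at $u_j$ is

$$\gamma_j+\max\{x,\ a_1-\gamma_1,\dots,a_j-\gamma_j\}.$$

Hence the new customers fit exactly when the choice is consistent and

$$x\le\beta,\qquad y\ge\alpha,\qquad y-x\ge\delta.\tag{2}$$

Given a feasible schedule, let $t$ be its departure time. Then $F_P(t)\le x$ and $G_Q(t+D)\ge y$, so (2) also holds for $x=F_P(t)$ and $y=G_Q(t+D)$. Conversely, if (2) holds for these two values, both are finite, and the three partial schedules join into one within $[t,t+D]$. By (1), the first two inequalities of (2) then read $t\le t^+$ and $t\ge t^-$. The third reads $S(t)\ge\delta$. □

The new customers thus determine only an interval and a threshold. The function $S$ does not depend on them, and the test is a range maximum query.

As a small example, take a route with two customers, $\tau=0$ along the route, depots open on $[0,10]$, and $D=3$. Let $W(v_2)=[0,1]\cup[6,7]$ and $W(v_3)=[3,4]\cup[7,8]$. The profile between $v_2$ and $v_3$ is $-\infty$ outside $[0,7]$. Inside, it takes the following values.

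| $t$ | $[0,1]$ | $(1,4)$ | $[4,5]$ | $[5,6]$ | $[6,7]$ |
|---|---|---|---|---|---|
| $S(t)$ | $3$ | $-2$ | $t-3$ | $2$ | $8-t$ |

Let $\tau(v_2,u)=1$ and $\tau(u,v_3)=2$, so that $\delta=3$. The window $[1,2]$ for $u$ gives $[t^-,t^+]=[0,1]$, and the insertion is accepted. The window $[5,9]$ gives $[4,7]$, where the maximum is 2, and the insertion is rejected. Earliest and latest service times alone would have accepted it.

Each profile may have $\Theta(M)$ breakpoints, so we cannot afford to write down all of them. However, as the insertion point moves along the entire route, the two terms of $S$ undergo only $O(M)$ interval updates in normalized time. Appendix A.2 uses this to prove our main result.

**Theorem 3.3.** *Let a route with $M$ windows, a limit $D$ and an integer $h\ge1$ be given. In $O(M\log M)$ time one can build a structure that answers the following query: given $p\le n-h$ and customers $u_1,\dots,u_k$, is*

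$$(v_1,\dots,v_p,u_1,\dots,u_k,v_{p+h},\dots,v_n)$$

*feasible? A query takes $O(\mu(k+\log M))$ time, where $\mu$ is the number of ways to choose one window for each $u_j$.*

The case $h=1$ is insertion. Larger values of $h$ replace $h-1$ customers by others, as in the optional exchange of [17].

### 3.2. Best insertion and Or-opt

An Or-opt move relocates a chain of at most three consecutive customers within its route. This is the local search operator of [17].

**Corollary 3.4.** *Suppose the number of windows per vertex is bounded by a constant.*

1. *All feasible insertion positions of a customer can be found in $O(n\log n)$ time.*
2. *All feasible Or-opt moves can be found in $O(n^2\log n)$ time.*
3. *An insertion position that minimizes route duration can be found in $O(n\log^2 n)$ expected time.*

**Proof.** Part 1 is Theorem 3.3 with $h=1$. For part 2, remove each of the $O(n)$ chains in turn, build the structure for the remaining route, and query every position.

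For part 3 we use the random ordering argument underlying [9]. Scan the positions in random order, keeping the best duration $D^*$ found so far. Initially $D^*$ exceeds the length of the time horizon. Test each position with the limit $D^*-\varepsilon$, where $\varepsilon>0$ is a symbolic infinitesimal. This is possible because times are only added, subtracted and compared.

When a position passes, compute its minimum duration by Lemma A.1, update $D^*$ and rebuild the structure. This costs $O(n\log n)$. The $j$th position is a strict improvement with probability at most $1/j$, so the expected number of rebuilds is $O(\log n)$. □

### 3.3. Moves between two routes

If nothing is inserted between the prefix and the suffix, only the overall maximum of the profile matters. The logarithm per move can then be removed, as shown in Appendix A.3.

**Theorem 3.5.** *Let two sequences with at most $n$ vertices each and $M$ windows in total be given, together with a limit $D$. The feasibility of all routes formed by a prefix of the first and a suffix of the second can be decided in $O(nM+M\log M)$ total time.*

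A 2-opt\* move exchanges the tails of two routes. With a bounded number of windows per vertex, two applications of the theorem test all such moves in $O(n^2)$ time.

A cross-exchange interchanges two segments. Once their starting positions are fixed, each new route is a prefix of one fixed sequence followed by a suffix of another. There are $O(n^2)$ pairs of starting positions, so all cross-exchanges are tested in $O(n^4)$ time. In a multi-period instance, each application uses the windows and depots of the receiving day.

## 4. Moves with several cuts

Add a *return arc* of length $-D$ from $v_n$ to $v_1$. The duration limit becomes the ordinary arc constraint $t_1\ge t_n-D$, as is usual for maximal time lags [3]. The route is now a cycle, on which the suffix and prefix form a single path. This explains why insertion is easy: it cuts the cycle only once.

An *$r$-cut move* deletes $r$ arcs other than the return arc, leaving $r$ paths. It joins them into a new cycle in any order and orientation, except that the path with the return arc keeps its orientation. It may also remove a bounded number of customers at the ends of the paths, and place a bounded number of customers between them. Thus $r$-opt moves are $r$-cut moves, and swapping two customers is a 2-cut move.

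To test such a move, we round one end of each path to a coarse set of positions. Range searching handles the rounded paths. The few customers left over divide the time axis into a small number of intervals, which are examined one by one. Appendix A.4 gives the details.

**Theorem 4.1.** *Fix $r\ge2$, and let $\nu=\lceil r/2\rceil$. Let a route with a bounded number of windows per vertex and a limit $D$ be given, and suppose inserted customers obey the same bound. After $\tilde O(n^{r+\nu/(\nu+1)})$ preprocessing time, any $r$-cut move can be tested in $\tilde O(n^{\nu/(\nu+1)})$ time.*

The $r$-opt neighborhood has $\Theta(n^r)$ moves, so the bound per move also holds with the preprocessing included.

## 5. Lower bounds

All instances in this section have integer route data, zero service times, symmetric travel times satisfying the triangle inequality, and at most two windows per vertex. Windows are specified in the normalized time of the original route. A *free* vertex has one window, wide enough to be irrelevant. The depots are free.

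For $X=\{x_1<\dots<x_k\}$, a *filter for $X$* is a sequence of $k$ customers. The first has the window $[x_1,x_k]$. The others have the windows $[x_1,x_i]\cup[x_{i+1},x_k]$, for $i=1,\dots,k-1$. A vehicle entering at normalized time $x$ can leave at the earliest at the least element of $X$ that is at least $x$. It can pass without waiting exactly when $x\in X$.

### 5.1. The logarithm is necessary

**Theorem 5.1.** *There is a fixed route with $O(n)$ vertices on which any algebraic computation tree needs $\Omega(N\log n)$ steps to test $N$ insertions of customers with one real window each.*

**Proof.** Take a filter for $\{0,\dots,n\}$, zero travel times and $D=0$. A customer with window $[y,y]$ can be inserted if and only if $y\in\{0,\dots,n\}$. The $N$ tests therefore decide membership in a subset of $\mathbb R^N$ with $(n+1)^N$ connected components. By Ben-Or's theorem [5], a tree deciding membership in a subset of $\mathbb R^N$ with $C$ components has depth $\Omega(\log C)-O(N)$. □

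### 5.2. Computing durations

Integer 3SUM asks whether sets $A,B,C\subseteq\{1,\dots,U\}$ of size $n$, with $U$ polynomial in $n$, contain elements with $a+b=c$. It can now be solved in truly subquadratic time [2], but the best exponents we know are about 1.92 [8].

**Theorem 5.2.** *Integer 3SUM reduces in $O(n\log n)$ time to computing the minimum durations of all insertions of one customer into a route with $O(n)$ vertices.*

**Proof.** Write $C=\{z_1,\dots,z_n\}$. The route consists of a filter for $-A$, free customers $f_0,\dots,f_n$, and a filter for $B$. The new customer $u$ is free. All travel times equal $U$, except that the time between $f_{j-1}$ and $f_j$ is $2U-z_j$. They all lie in $[U,2U]$, so the triangle inequality holds.

Inserting $u$ between $f_{j-1}$ and $f_j$ causes a detour of $z_j$. The new route can be driven without waiting exactly when $x+z_j\in B$ for some $x\in-A$. Hence its minimum duration equals its travel time if and only if $z_j\in A+B$. □

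So the feasible insertions, and even a shortest one, can be found in near-linear time. Computing all their durations that fast would give a near-linear algorithm for 3SUM.

### 5.3. Swaps within a route

**Theorem 5.3.** *Let $0<\varepsilon\le1/3$. If all swaps of two customers in a feasible route with $n$ vertices can be tested in $O(n^{7/3-\varepsilon})$ time, then a 4-clique in a graph with $N$ vertices can be detected in $O(N^{4-3\varepsilon/2})$ time.*

**Proof.** Assume $N=m^2$, number the vertices $1,\dots,N$, and split them into $m$ groups of size $m$. Fix a group and index its members by $z=1,\dots,m$. Let $\chi(z,i)$ be 0 if member $z$ is adjacent to vertex $i$, and 1 otherwise. We determine, for every triple $(i,j,k)$, whether it has a common neighbor in the group.

Put $\Gamma=2N+2$ and $\Lambda=(N+2)\Gamma$. A customer *forbids* an open interval if it is free except on that interval. A *slot* consists of three consecutive free customers. Between its depots, the route contains the following parts, in order.

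1. A filter for $\{0,\Lambda,\dots,m\Lambda\}$.
2. For $i=1,\dots,N$: one customer for each $z$, forbidding $(z\Lambda-1,\ z\Lambda+2i+\chi(z,i))$, followed by $m$ *left slots* of index $i$.
3. A filter for $\{0\}\cup\{z\Lambda+k\Gamma:\chi(z,k)=0\}$.
4. For $j=N,\dots,1$: first $m$ *right slots* of index $j$, then one customer for each $z$, forbidding $(z\Lambda-2j-\chi(z,j),\ z\Lambda+1)$.

The route has $O(m^3)$ vertices. For each $(i,j)$, number the $m^2$ pairs of a left slot of index $i$ and a right slot of index $j$ by $k=1,\dots,N$. If pair $k$ consists of $(u^-,u,u^+)$ and $(w^-,w,w^+)$, set

$$\tau(u^-,w)=3\Lambda+k\Gamma-2i,\qquad \tau(w^-,u)=3\Lambda-k\Gamma-2j,$$

and likewise in the opposite direction. All other travel times are $3\Lambda$. They all lie in $[2\Lambda,4\Lambda]$, so the triangle inequality holds.

Let $D$ be the travel time of the original route. Feasibility then means ending at a normalized time no greater than the starting one. The original route is feasible at normalized time 0. Swapping $u$ and $w$ adds $k\Gamma-2i$ to the normalized time at the left slot, and subtracts $k\Gamma+2j$ at the right slot.

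Because of the first filter, we need only consider earliest schedules starting at a time $z\Lambda$ with $0\le z\le m$. If $z=0$, the vehicle reaches the second filter at a positive time and leaves it no earlier than $\Lambda+\Gamma$. It cannot end by time 0.

Now let $z\ge1$. The vehicle reaches the left slot at $z\Lambda+2i+\chi(z,i)$ and leaves it at $z\Lambda+k\Gamma+\chi(z,i)$. The latter time lies in no forbidden interval of parts 2 and 4. There are two cases.

- If $\chi(z,i)=1$ or $\chi(z,k)=1$, the vehicle leaves the second filter no earlier than $z\Lambda+(k+1)\Gamma$. It ends no earlier than $z\Lambda+\Gamma-2j$, which is too late.
- Otherwise it leaves the right slot at $z\Lambda-2j$. If $\chi(z,j)=1$, it is then delayed to $z\Lambda+1$, which is too late. If $\chi(z,j)=0$, it meets no further forbidden interval and ends in time.

The swap is therefore feasible exactly when some member of the group is adjacent to $i$, $j$ and $k$. Building the instance and checking which triples are triangles takes $O(m^6)$ time. The $m$ groups together take $O(m\cdot m^{7-3\varepsilon})=O(N^{4-3\varepsilon/2})$ time. □

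The reduction uses no fast matrix multiplication. It is conjectured that no "combinatorial" algorithm detects 4-cliques polynomially faster than $N^4$ (see [1]). Under this conjecture, combinatorial methods cannot bring the polynomial query time of Theorem 4.1 down to a polylogarithmic amortized one.

## 6. Conclusion

With multiple time windows, forward time slack becomes a function of the departure time. For a known duration limit, these functions can be stored for a whole route in near-linear time and queried in logarithmic time. This makes the exact check of [17] available at logarithmic amortized cost for every insertion and Or-opt move.

Our results are worst-case bounds, and we report no computational experiments. On short routes, scanning lists of schedules may well be faster, and the logarithmic factors in Theorem 4.1 are large. For swaps, a gap remains between the exponents $7/3$ and $5/2$. Moves that change two routes under a joint working time limit are not covered.

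## Appendix A. Details of the data structures

### A.1. Preprocessing step

In this subsection arc lengths may have any sign. For a sequence with $n$ vertices and $M$ windows, put

$$e_0(t)=t,\qquad e_p(t)=F_{(v_1,\dots,v_p)}(t)-c_p.$$

These functions are nondecreasing, and $t\le e_{p-1}(t)\le e_p(t)$. A *piece* is an interval $(s,s']$, possibly unbounded, together with a formula that is either the identity or a constant. The constant may be $+\infty$.

**Lemma A.1.** *Each $e_p$ is described by a partition of the real line into pieces, with the following properties.*

1. *The functions $e_1,\dots,e_n$ arise successively from $e_0$ through at most $M+n$ assignments of a constant to an interval.*
2. *There are $O(M)$ pieces in total. Each is used for an interval of indices $p$, called its lifetime.*
3. *The assignments, pieces and lifetimes can be computed in $O(M\log M)$ time. Afterwards, $F$ and $G$ can be evaluated for any prefix in $O(\log M)$ time.*

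**Proof.** A *gap* of $W(v_p)-c_p$ is an interval $(b,a]$ from the end of one window to the start of the next. We include the gap before the first window, with $b=-\infty$, and the gap after the last, with $a=+\infty$. If $e_{p-1}(t)$ lies in the gap $(b,a]$, then $e_p(t)=a$. If it lies in no gap, then $e_p(t)=e_{p-1}(t)$.

By induction $e_{p-1}$ consists of pieces, so it is left-continuous. Since it is also nondecreasing, the preimage of a gap is empty or of the form $(s,s']$. Assigning $a$ on this interval preserves monotonicity and does not change the preimages of the other gaps. There are $M+n$ gaps in all, which proves part 1.

An assignment deletes the pieces that it meets and creates at most three: the assigned interval and two remainders. Each piece is deleted at most once. This proves part 2.

Keep the current pieces in a balanced search tree. By monotonicity, the tree can be searched both by argument and by value. All assignments together need $O(M)$ searches, insertions and deletions. Path copying [11] retains the tree of every $e_p$ at $O(\log M)$ cost per operation. A search by argument gives $F$, and by (1) a search by value gives $G$. □

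The minimum duration of the sequence is $c_n+\min_t(e_n(t)-t)$. When finite, it is attained at the right endpoint of a piece. A near-linear bound for one route also follows from balanced composition in the manner of [7,19], and we do not claim it as new.

Reversing the sequence and the time axis gives the same lemma for suffixes. We use it for

$$\ell_q(t)=G_{(v_q,\dots,v_n)}(t+D)-c_q.$$

These functions satisfy $\ell_q\le\ell_{q+1}$. Their pieces have the form $[s,s')$, and each formula is either $t+D-c_n$ or a constant, possibly $-\infty$.

Let $T$ be the sorted set of all finite endpoints of pieces in the two families. Then $|T|=O(M)$.

**Lemma A.2.** *On a compact interval, $\ell_q-e_p$ attains its maximum at an endpoint of the interval or at a point of $T$. On the real line, it attains its maximum in $T$.*

**Proof.** The difference is well defined, because $e_p>-\infty$ and $\ell_q<+\infty$. Between consecutive points of $T$ it is affine or identically $-\infty$. Since windows are bounded, it is $-\infty$ before the first point of $T$ and after the last.

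The function $e_p$ is nondecreasing and left-continuous, so its value at any point is at most both one-sided limits. Symmetrically, the value of $\ell_q$ is at least both one-sided limits. Hence the value of $\ell_q-e_p$ is at least both of its one-sided limits, and the claims follow. □

### A.2. Proof of Theorem 3.3

Build a balanced binary tree whose leaves are the points of $T$. It represents a pair of functions $(e,\ell)$. Each node stores four values, taken over its leaves:

$$\max(\ell-e),\qquad \max\ell,\qquad \min e,\qquad \min(e(t)-t).$$

Let $\hat t$ be the largest leaf of a node. Three kinds of assignment to all of its leaves can be reflected in these values in constant time.

| Assignment | New $\max(\ell-e)$ | Other changes |
|---|---|---|
| $e\leftarrow a$ | $\max\ell-a$ | $\min e=a$, $\ \min(e(t)-t)=a-\hat t$ |
| $\ell\leftarrow b$ | $b-\min e$ | $\max\ell=b$ |
| $\ell(t)\leftarrow t+\kappa$ | $\kappa-\min(e(t)-t)$ | $\max\ell=\hat t+\kappa$ |

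Each node also holds at most one pending assignment for $e$ and one for $\ell$. They are passed to its children whenever we descend through it. An assignment on an interval is applied to the $O(\log M)$ maximal nodes covered by the interval, and their ancestors are then recomputed. A range maximum of $\ell-e$ is read from the same kind of decomposition. Both operations take $O(\log M)$ time.

Initialize the tree with $(e_1,\ell_{1+h})$. To pass from $(e_p,\ell_{p+h})$ to $(e_{p+1},\ell_{p+h+1})$, first apply the constant assignments that produce $e_{p+1}$. Then write every piece of $\ell_{p+h+1}$ that is not a piece of $\ell_{p+h}$. Lifetimes are intervals, so no piece is written twice, and the sweep makes $O(M)$ assignments. Copying each modified node retains every version, within $O(M\log M)$ time and space. Queries pass pending assignments down in temporary copies.

For each of the $\mu$ window choices, a query proceeds as follows.

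1. Check consistency with a running maximum, and compute $\alpha$, $\beta$ and $\delta$. This takes $O(k+1)$ time.
2. Compute $t^-$ and $t^+$ by Lemma A.1 and its mirror image. Reject the choice if it is inconsistent or if $t^->t^+$.
3. Evaluate $\ell_{p+h}-e_p$ at $t^-$ and $t^+$, and read its maximum over $T\cap[t^-,t^+]$ from version $p$.
4. Accept if the largest of these values, plus $c_{p+h}-c_p$, is at least $\delta$.

Since $S=\ell_{p+h}-e_p+c_{p+h}-c_p$, Lemmas 3.2 and A.2 show that the answer is correct. □

### A.3. Proof of Theorem 3.5

Compute the functions $e_p$ for the first sequence $(v_i)$. Compute the functions $\ell_q$ for the second sequence $(v'_i)$, using its own offsets $c'_q$. Lemma A.2 applies unchanged. Put $s(p,q)=\max_T(\ell_q-e_p)$. As in Lemma 3.2, the joined route is feasible exactly when

$$s(p,q)+c'_q-c_p\ge\tau(v_p,v'_q).$$

Locate the endpoints of all pieces in $T$ once. Now fix $p$ and tabulate $e_p$ on $T$ in $O(M)$ time. Build range minimum structures for $e_p(t)$ and $e_p(t)-t$. These take linear preprocessing time and answer queries in constant time [6].

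Define the *value* of a backward piece as the maximum of its formula minus $e_p$, over the points of $T$ that it contains. One range minimum query gives this value. Since $\ell_1\le\ell_2\le\cdots$, the number $s(p,q)$ is the largest value of a piece used by any of $\ell_1,\dots,\ell_q$. A running maximum over the pieces, ordered by the smallest index in their lifetime, gives $s(p,q)$ for all $q$. The cost is $O(M)$ for each $p$. □

### A.4. Proof of Theorem 4.1

*Labels.* To a piece $(s,s']$ of $e_p$, with $p\ge1$, we attach a label $(L,E)$. It is $(s',s)$ for an identity piece and $(s',a)$ for a piece with finite constant $a$. Pieces with value $+\infty$ get no label. For real $x$ and $y$, we claim that $e_p(x)\le y$ holds exactly when $x\le y$ and some label of $e_p$ has $x\le L$ and $E\le y$.

For necessity, take the piece containing $x$. For sufficiency, monotonicity gives $e_p(x)\le a$ in the constant case and $e_p(x)\le\max(x,s)$ in the identity case.

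The mirror statement holds for suffixes. Thus all prefixes, or all suffixes, of a fixed sequence share $O(n)$ labels with lifetimes. For a member $\sigma$ of such a family, with total arc length $\lambda$,

$$F_\sigma(x)\le y\iff x+\lambda\le y\ \text{ and some live label has }\ x\le L+\xi,\ \ E+\eta\le y.\tag{3}$$

Here $(\xi,\eta)=(0,\lambda)$ for prefixes and $(-\lambda,0)$ for suffixes.

*Cores and links.* Let $\rho$ be an integer with $1\le\rho\le n$. Mark both depots and every $\rho$th vertex of the route. Given a move, choose $\nu$ of its $r$ cuts so that each path has an end at a chosen cut. Taking every second cut around the original cycle achieves this.

Shorten each path from one such end until that end is a marked vertex, called its *anchor*. What remains is the *core* of the path. A path without a marked vertex has no core. The new cycle now consists of $k$ cores, with $1\le k\le r$, joined by *links* that contain $O(\rho)$ vertices in total.

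The *type* of the move records the order and orientations of the cores, their anchors, and which end of each core is anchored. Each anchor is one of $O(1)$ marked vertices nearest to a chosen cut. Hence there are $O((n/\rho)^\nu)$ types. For a fixed type, each core is a prefix or a suffix of a fixed sequence, so (3) applies.

For each type, form the $O(n^k)$ tuples with one label per core. Represent a tuple by the point whose coordinates are all $E_g$, all $L_h$, all $E_g-L_h$, and the endpoints of the lifetimes. In fixed dimension, a range tree on $K$ points is built in $\tilde O(K)$ time. It returns a point in a given box, or reports that there is none, in polylogarithmic time [10]. We build one for each type, in $\tilde O((n/\rho)^\nu n^r)$ total time.

*The relaxed cycle.* Let $\Phi(t)$ be the earliest time of return to the first vertex of core 1, after arriving there at time $t$ and going once around the new cycle. The move is feasible if and only if $\Phi(t)\le t$ for some $t$. Indeed, a feasible schedule supplies such a $t$, and for such a $t$ the earliest schedule satisfies every arc constraint.

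Define $\Psi$ in the same way, but ignoring the windows of link vertices. We show how to find a point of a given interval $(\theta,\theta']$ with $\Psi(t)\le t$, if there is one.

Let $-\Delta$ be the total arc length of the new cycle. Apply (3) to each core and subtract the cumulative arc lengths. Then $\Psi(t)\le t$ holds exactly when there are live labels and numbers $z_g$ with

$$t=z_0\le z_1\le\dots\le z_k\le t+\Delta,\qquad z_{g-1}\le\hat L_g,\qquad z_g\ge\hat E_g.$$

Here $\hat L_g$ and $\hat E_g$ are $L_g$ and $E_g$ plus offsets that depend only on the move. The best choice is $z_g=\max\{t,\hat E_1,\dots,\hat E_g\}$, so the conditions become

$$\Delta\ge0,\qquad \hat E_g\le\hat L_h\ \ (g<h),\qquad \max_g\hat E_g-\Delta\le t\le\min_h\hat L_h.$$

The last condition has a solution in $(\theta,\theta']$ exactly when, for all $g$ and $h$,

$$\hat E_g-\Delta\le\hat L_h,\qquad \hat E_g-\Delta\le\theta',\qquad \hat L_h>\theta.$$

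We check $\Delta\ge0$ directly. Each remaining condition, including those on lifetimes, bounds one stored coordinate. A single box query therefore finds a suitable tuple if one exists, and $t=\min\{\theta',\min_h\hat L_h\}$ is a solution.

*Restoring the links.* Apply Lemma A.1 to each link, in $\tilde O(\rho)$ total time. For a link vertex $w$, let $A_w(t)$ be its arrival time in the earliest schedule from $t$, with all windows enforced. For each window endpoint $z$ of $w$, the set $\{t:A_w(t)\le z\}$ is empty or of the form $(-\infty,\theta]$. By (1), the threshold $\theta$ is found with at most $2r$ evaluations of $G$, on cores and on prefixes of links.

The $O(\rho)$ thresholds divide the real line into intervals $J=(\theta,\theta']$. On such an interval, each $A_w$ either stays in one gap of $w$, or stays in the part $(a,b]$ of one window $[a,b]$. There are two cases.

- Some $A_w$ stays in a gap. The service time at $w$ is then constant on $J$, and so is $\Phi$. It suffices to test $\Phi(\theta')\le\theta'$. If $\theta'=+\infty$, the constant is $+\infty$ and no test is needed.
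- No link vertex causes waiting on $J$. Then $\Phi=\Psi$ on $J$, and the box query finds a solution if there is one.

We need not know which case holds. For each $J$, we test $\Phi(t)\le t$ at its right endpoint, if finite, and at the point returned by the box query, if any. The move is feasible exactly when one of these tests succeeds. Each evaluation of $\Phi$ takes $O(\log n)$ time, so a move costs $\tilde O(\rho)$.

Choosing $\rho=\lceil n^{\nu/(\nu+1)}\rceil$ gives both bounds. □
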